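# A strict hierarchy of coefficient regularization regression algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the least squares algorithms with an $\ell^p$ coefficient penalty, $1\le p\le2$, with one another and with kernel ridge regression, one distribution at a time. The outputs are bounded, the noise variance is bounded below, and the parameters are optimally tuned. No source or capacity condition is imposed. An algorithm is said to learn when its expected error is small both at the sample points and, after projection, at a new point. We show that it learns if and only if a good stepping-stone function exists at a scale where an explicit effective dimension is small compared with the sample size $m$. It follows that lowering $p$ never shrinks the class of problems learned, and we prove that it strictly enlarges it. For Mercer kernels we determine the price and the gain. The $\ell^p$ error is $O((\varepsilon+1/m)^{2p/(p+2)})$, where $\varepsilon$ is the in-sample error of kernel ridge regression. If $p<q\le2$ and the unprojected $\ell^p$ algorithm learns from $m$ samples, then the $\ell^q$ algorithm learns from $O(m^{1+1/p-1/q})$ samples. Both exponents are best possible.

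*Keywords:* Least squares regression; Coefficient regularization; Stepping-stone function; Effective dimension; Sample complexity

## 1. Introduction

Let $X$ be a compact metric space and let $\rho$ be a probability distribution on $X\times\mathbb R$ with marginal $\rho_X$. We wish to estimate $f_\rho(x)=\mathbb E(y|x)$ from $m\ge2$ independent observations $(x_i,y_i)$. Write
$$\|f\|_\rho^2=\int_X f^2\,d\rho_X,\qquad \|f\|_{\mathbf x}^2=\frac1m\sum_{i=1}^m f(x_i)^2,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
The excess generalization error of $f$ is $\|f-f_\rho\|_\rho^2$.

Let $K:X\times X\to\mathbb R$ be continuous, not necessarily symmetric or positive semi-definite. Put $K_x=K(\cdot,x)$ and $f_c=\sum_{j=1}^m c_jK_{x_j}$. For $1\le p\le2$ and $\gamma>0$, the $\ell^p$ algorithm returns
$$f_{p,\gamma}=f_{\hat c},\qquad \hat c\in\arg\min_{c\in\mathbb R^m}\Big\{\mathcal E_{\mathbf z}(f_c)+\gamma^p\,m^{p-1}\sum_{j=1}^m|c_j|^p\Big\}. \tag{1}$$
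The usual regularization parameter is $\lambda=\gamma^p$. For $p=1$ any measurable choice of minimizer is allowed.

When $K$ is a Mercer kernel, we write $\mathcal H_K$ for its reproducing kernel Hilbert space, $L_K$ for its integral operator on $L^2_{\rho_X}$, and $\kappa^2=\max_xK(x,x)$. The classical competitor of (1) is then kernel ridge regression,
$$f_{K,\gamma}=\arg\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\gamma\|f\|_K^2\}.$$

Sample dependent hypothesis spaces were studied by Wu and Zhou [21]. Learning rates for schemes of type (1) appear in [9,16–19]. Nie and Wang [15] treated all $p\in[1,2]$ by constructing a stepping-stone function inside the sample dependent space. Their rate gets worse as $p$ decreases. For particular kernels and smoothness classes, Lin et al. [12,13] found almost optimal rates that do not depend on $p$.

These are sufficient conditions and worst-case rates, and they leave two basic questions open. Is a good stepping-stone function necessary for (1) to work? On a given problem, what can be lost or gained by changing $p$, or by using (1) in place of kernel ridge regression? We answer both, for the error criterion defined in Section 2.

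Comparisons that hold problem by problem are known among linear methods. Ridge regression is compared with principal component regression for fixed designs in [8], and with gradient descent for subgaussian designs in [20]. For convex estimators with a fixed design, [2,5] describe the error through variational problems involving the noise. An instance-dependent analysis of the estimation error of the Lasso is given in [11]. We know of no earlier comparison of the nonlinear algorithms (1) for arbitrary kernels and input distributions.

## 2. Main results

We always assume, after rescaling, that
$$|y|\le1\quad\text{almost surely}. \tag{2}$$
For converse statements we also assume that, for some $\sigma>0$,
$$\operatorname{Var}(y|x)\ge\sigma^2\quad\text{for $\rho_X$-almost every }x. \tag{3}$$
Let $\pi f=\max\{-1,\min\{1,f\}\}$ and $q'=q/(q-1)$. Constants $C$ depend only on their subscripts and may change from line to line.

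**Definition 1.** The in-sample error and the total error of (1) are
$$\mathcal S_p(\gamma)=\mathbb E\|f_{p,\gamma}-f_\rho\|_{\mathbf x}^2,\qquad \mathcal R_p(\gamma)=\mathcal S_p(\gamma)+\mathbb E\|\pi f_{p,\gamma}-f_\rho\|_\rho^2 .$$
Likewise $\mathcal S_K(\gamma)=\mathbb E\|f_{K,\gamma}-f_\rho\|_{\mathbf x}^2$. A star denotes the infimum over $\gamma>0$.

**Definition 2.** The regularization error is the expected cost of the best stepping-stone function:
$$D_p(\gamma)=\mathbb E\min_{c\in\mathbb R^m}\Big\{\|f_c-f_\rho\|_{\mathbf x}^2+\gamma^pm^{p-1}\sum_j|c_j|^p\Big\}.$$

**Definition 3.** For a matrix $A$ with columns $A_j$ and for $1<q\le2$, let
$$d_q(A)=\min_V\Big\{\dim V+\sum_j\operatorname{dist}(A_j,V)^{q'}\Big\},$$
where $V$ runs over linear subspaces and the distance is Euclidean. The $q$-effective dimension is
$$\mathcal N_q(\gamma)=\mathbb E\,d_q(A),\qquad A=\frac1{m\gamma}\big(K(x_i,x_j)\big)_{i,j=1}^m .$$

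By the Eckart–Young theorem, $d_2(A)=\sum_i\min\{1,\nu_i^2\}$, where the $\nu_i$ are the singular values of $A$. Distances from columns to a subspace were used for upper bounds on the Lasso in [7].

The first theorem shows that stepping stones are both sufficient and necessary.

**Theorem 1.** *Let $K$ be continuous, assume (2), and let $\gamma>0$.*

*(a) If $1\le p\le q\le2$ and $q>1$, then*
$$\mathcal R_p(\gamma)\le C_q\Big(D_p(\gamma)+\frac{\mathcal N_q(\gamma)+1}{m}\Big).$$

*(b) Assume also (3). If $1<p\le2$, then*
$$D_p(\gamma)+\frac{\mathcal N_p(\gamma)}m\le C_{p,\sigma}\,\mathcal S_p(\gamma)^{1/2}.$$
*For $p=1$ we have $\inf_{\gamma'>0}\{D_1(\gamma')+\mathcal N_2(\gamma')/m\}\le C_\sigma\,\mathcal S_1(\gamma)^{1/3}$.*

The comparisons are governed by the number
$$\omega=\omega(p,q)=1+\frac1p-\frac1q,\qquad\text{so that}\qquad \frac1{\omega(p,2)}=\frac{2p}{p+2}.$$

**Theorem 2 (the price of a smaller $p$).** *Assume (2) and (3) in parts (a) and (b).*

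*(a) For every continuous kernel and $1\le p<q\le2$,*
$$\mathcal R_p^*\le C_{q,\sigma}\big(\mathcal S_q^*+1/m\big)^{1/(2\omega)}.$$

*(b) For every Mercer kernel and $1\le p\le2$,*
$$\mathcal R_p^*\le C\Big(\frac{\mathcal S_K^*}{\sigma^2}+\frac1m\Big)^{\frac{2p}{p+2}} .$$

*(c) The exponent in (b) is best possible. For $1\le p\le2$ and $32/m\le\varepsilon\le1/8$, there are a Mercer kernel and a distribution, satisfying (2) and (3) with $\sigma^2=3/4$, such that*
$$\inf_\gamma\big\{\mathcal S_K(\gamma)+\mathbb E\|f_{K,\gamma}-f_\rho\|_\rho^2\big\}\le C\varepsilon,\qquad \mathbb E\inf_\gamma\|\pi f_{p,\gamma}-f_\rho\|_\rho^2\ge\frac1{600}\,\varepsilon^{\frac{2p}{p+2}} .$$

**Theorem 3 (the gain from a smaller $p$).** *Let $1\le p<q\le2$ and $0<\varepsilon\le1$.*

*(a) Let $K$ be a Mercer kernel and assume (2) and (3). Suppose that with $m$ samples and some $\gamma$,*
$$\mathcal S_p(\gamma)+\mathbb E\|f_{p,\gamma}-f_\rho\|_\rho^2\le\varepsilon. \tag{4}$$
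*Then $\mathcal R_q^*\le C_{q,\sigma}\sqrt\varepsilon$ at every sample size $n\ge m^{\omega}/\varepsilon$. If $q=2$, the same bound holds for $\inf_{\gamma'}\mathbb E\|\pi f_{K,\gamma'}-f_\rho\|_\rho^2$.*

*(b) The exponent $\omega$ is best possible. There is $c_\varepsilon>0$ such that, for every sufficiently large $m$, some Mercer kernel and distribution satisfy (2), (3) with $\sigma^2=3/4$, (4), and the following. At every sample size $n\le c_\varepsilon m^\omega$, with probability at least $1/2$,*
$$\inf_{\gamma'>0}\|\pi f_{q,\gamma'}-f_\rho\|_\rho^2\ge\frac1{32}.$$
*If $q=2$, this also holds for $f_{K,\gamma'}$.*

For $p=1$, the price is that an in-sample error $\varepsilon\ge1/m$ of kernel ridge regression may grow to order $\varepsilon^{2/3}$, and no further. The gain is that $m$ samples may suffice, in the sense of (4), where kernel ridge regression needs order $m^{3/2}$. No larger gap is possible.

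Call a sequence of problems $(X_m,K_m,\rho_m)$ a *task* if it satisfies (2) and (3) with some $\sigma$ independent of $m$. Let $\mathcal L_p$ be the class of tasks for which $\mathcal R_p^*\to0$, where the $m$th problem is given $m$ samples.

**Corollary 1.** *If $1\le p<q\le2$, then $\mathcal L_q\subsetneq\mathcal L_p$. A task with Mercer kernels lies in $\mathcal L_2$ if and only if $\mathcal S_K^*\to0$.*

Theorem 1(a) also gives rates of the classical kind.

**Corollary 2.** *Let $K$ be a Mercer kernel and assume (2). Suppose that $f_\rho\in L_K^r(L^2_{\rho_X})$ with $0<r\le1$, and that the eigenvalues of $L_K$ satisfy $\mu_i=O(i^{-2/s})$ with $0<s<2$. Then for $1\le p\le2$,*
$$\mathcal R_p^*=O(m^{-\alpha}),\qquad \alpha=\frac{4r}{4r+s+rs(2/p-1)} .$$

**Remark 1.** The empirical covering condition of [15] implies this eigenvalue decay. Indeed, packing bounds pass from empirical measures to $\rho_X$ by the law of large numbers, and the unit ball of $\mathcal H_K$ contains an $i$-dimensional $L^2_{\rho_X}$ ball of radius $\sqrt{\mu_i}$. The exponent in [15] is $\min\{r,\,4r/(4r+2s+4rs/p)\}$, which is smaller than $\alpha$. That bound holds with high confidence, whereas ours is in expectation.

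**Remark 2.** The in-sample term in Definition 1 excludes estimators that generalize while interpolating the noise. Our comparison inequalities say nothing about such estimators. For Mercer kernels, this matters only near interpolation: if $m\to\infty$ and $m\gamma/\kappa^2\to\infty$, a vanishing expected excess generalization error (without projection) forces a vanishing in-sample error. See Lemma 4 and Proposition 3.

**Remark 3.** The upper bounds use a parameter that depends on the problem. The lower bounds in Theorems 2(c) and 3(b) concern the generalization error alone and cover every data-dependent parameter. Their examples depend on $m$. We do not claim that the exponent in Theorem 2(a) is optimal.

## 3. Error decomposition

We write $|\cdot|$ for the Euclidean norm and $\mathbb E_{\mathbf y}$ for expectation given the inputs. Let $\mathbf f=(f_\rho(x_i))_{i=1}^m$ and $\xi=\mathbf y-\mathbf f$, and take $A$ from Definition 3. The vector $\hat h=m\gamma\hat c$ minimizes $|Ah-\mathbf y|^2+\|h\|_p^p$, and
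$$mD_p(\gamma)=\mathbb E\min_h\{|Ah-\mathbf f|^2+\|h\|_p^p\}. \tag{5}$$
Put $e=A\hat h-\mathbf f$ and $\mathbf r=\mathbf y-A\hat h=\xi-e$, so that $\mathbb E|e|^2=m\mathcal S_p(\gamma)$. Comparison with $h=0$ and Jensen's inequality give
$$\sum_j|\hat h_j|^u\le m\qquad(0\le u\le p), \tag{6}$$
with the convention $0^0=1$.

Let $h^*$ be a minimizer in (5) depending only on the inputs. Then $\mathbb E\langle\xi,Ah^*-\mathbf f\rangle=0$. Comparing $\hat h$ with $h^*$, we obtain
$$\mathbb E\big(|e|^2+\|\hat h\|_p^p\big)\le mD_p(\gamma)+2\,\mathbb E\langle\xi,e\rangle . \tag{7}$$
The two terms on the right are the regularization error and the sample error.

For the converse we use the first order conditions. They give
$$|\langle A_j,\mathbf r\rangle|\le|\hat h_j|^{p-1} \tag{8}$$
and $\langle\mathbf r,A\hat h\rangle=\frac p2\|\hat h\|_p^p$. The latter is the exact decomposition
$$|e|^2+\frac p2\|\hat h\|_p^p=\langle\xi,\mathbf f\rangle+\langle\xi-\mathbf f,e\rangle . \tag{9}$$

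## 4. Regularization error and effective dimension

We first record how the two quantities change with the exponent and the scale.

**Lemma 1.** *Let $1\le p\le q\le2$ and $t>0$. Then*
$$D_p(t\gamma)\le D_q(\gamma)+t^pD_q(\gamma)^{p/q}.$$
*If $q>1$, then $\mathcal N_q(\gamma)\le\mathcal N_2(\gamma)$, and $\mathcal N_q(t\gamma)\le t^{-q'}\mathcal N_q(\gamma)$ for $t\le1$.*

**Proof.** Use the coefficients $c$ that are optimal for $D_q(\gamma)$. Replacing $\gamma$ by $t\gamma$ replaces $h$ by $th$, and $\frac1m\|h\|_p^p\le(\frac1m\|h\|_q^q)^{p/q}$. Jensen's inequality gives the first claim.

For the second, take a subspace that is optimal for $d_2(A)$ and adjoin the columns at distance greater than $1$ from it. A column originally at distance $w$ then costs at most $\min\{1,w^{q'}\}\le w^2$. The last claim is immediate from the definition. □

**Lemma 2.** *Deleting rows or columns does not increase $d_q$. If $x_1,\dots,x_{2m}$ are independent with law $\rho_X$ and $\tilde A=(K(x_i,x_j)/(m\gamma))_{i,j=1}^{2m}$, then $\mathbb E\,d_q(\tilde A)\le C_q\mathcal N_q(\gamma)$.*

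**Proof.** For the first claim, project $V$ onto the remaining coordinates.

For the second, split $\{1,\dots,2m\}$ into at most six sets of size at most $m/2$. For each block $\tilde A_{IJ}$ choose an optimal $V_{IJ}\subset\mathbb R^I$, and put $V=\bigoplus_I\sum_JV_{IJ}$. For $j\in J$,
$$\operatorname{dist}(\tilde A_j,V)^2\le\sum_I\operatorname{dist}\big((\tilde A_{IJ})_j,V_{IJ}\big)^2.$$
Hence $d_q(\tilde A)\le6^{q'/2-1}\sum_{I,J}d_q(\tilde A_{IJ})$. Since $|I\cup J|\le m$, each block is a submatrix of a matrix distributed as $A$. □

The next lemma recovers a stepping stone and a low-dimensional subspace from the success of the algorithm. We keep only the part of the estimator that is linear in the noise. This is the Rademacher projection of Banach space theory; see [10] for a related use in regression.

**Lemma 3.** *Assume (2) and write $\mathcal S=\mathcal S_p(\gamma)$. Then $\mathcal S\le1$ and $D_p(\gamma)\le2\sqrt{\mathcal S}$. If (3) also holds, then*
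$$\frac{\mathcal N_p(\gamma)}m\le\frac{4\mathcal S}{\sigma^2}+2\Big(\frac2\sigma\Big)^{p'}\sqrt{\mathcal S}\qquad(1<p\le2), \tag{10}$$
$$\frac{\mathcal N_2(t\gamma)}m\le\frac4{\sigma^2}\big(\mathcal S+t^{-2}\big)\qquad(1\le p\le2,\ t>0). \tag{11}$$

**Proof.** We have $\mathbb E\langle\xi,\mathbf f\rangle=0$ and $\mathbb E|\xi-\mathbf f|^2=\mathbb E|\mathbf y|^2\le m$. By (9) and the Cauchy–Schwarz inequality, $m\mathcal S+\frac p2\mathbb E\|\hat h\|_p^p\le m\sqrt{\mathcal S}$. Thus $\mathcal S\le1$ and
$$mD_p(\gamma)\le\mathbb E\big(|e|^2+\|\hat h\|_p^p\big)\le2m\sqrt{\mathcal S}. \tag{12}$$

Now fix the inputs. Put $\sigma_l^2=\mathbb E_{\mathbf y}\xi_l^2$ and define the matrix $H$ by $H_{li}=\mathbb E_{\mathbf y}(\xi_le_i)/\sigma_l^2$. The variables $\xi_l/\sigma_l$ are orthonormal, and
$$\mathbb E_{\mathbf y}\big(\xi_l\langle A_j,\mathbf r\rangle\big)=\sigma_l^2\big((I-H)A_j\big)_l .$$
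Bessel's inequality therefore gives, with $\|\cdot\|_F$ the Frobenius norm,
$$\sigma^2\|H\|_F^2\le\mathbb E_{\mathbf y}|e|^2,\qquad \sigma^2|(I-H)A_j|^2\le\mathbb E_{\mathbf y}\langle A_j,\mathbf r\rangle^2 .$$

Let $V$ be spanned by the right singular vectors of $I-H$ with singular value below $1/2$. Each such unit vector $v$ satisfies $|Hv|\ge1/2$, so $\dim V\le4\|H\|_F^2$. Moreover, $\operatorname{dist}(w,V)\le2|(I-H)w|$ for every $w$. With (8), we get
$$\dim V\le\frac4{\sigma^2}\mathbb E_{\mathbf y}|e|^2,\qquad \operatorname{dist}(A_j,V)^2\le\frac4{\sigma^2}\mathbb E_{\mathbf y}|\hat h_j|^{2(p-1)} .$$
Since $2(p-1)\le p$, (6) yields (11). If $p>1$, then $p'\ge2$, and Jensen's inequality gives $\operatorname{dist}(A_j,V)^{p'}\le(2/\sigma)^{p'}\mathbb E_{\mathbf y}|\hat h_j|^p$. Now (12) yields (10). □

For kernel ridge regression no square root is lost. Part (b) below is a standard leave-one-out argument, as in [14].

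**Lemma 4.** *Let $K$ be a Mercer kernel and assume (2) and (3).*

*(a) We have $\mathcal S_K(\gamma)\le D_2(\gamma)+\mathcal N_2(\gamma)/m\le4\sigma^{-2}\mathcal S_K(\gamma)$.*

*(b) Let $f^-$ be kernel ridge regression on the first $m-1$ observations with parameter $m\gamma/(m-1)$. Then*
$$\mathbb E\|\pi f^--f_\rho\|_\rho^2\le\frac{20}{\sigma^2}\mathcal S_K(\gamma),\qquad \mathcal S_K(\gamma)\le\mathbb E\|f^--f_\rho\|_\rho^2+\Big(\frac{\kappa^2}{m\gamma}\Big)^2 .$$

**Proof.** The fitted values are $S\mathbf y$, where $S=A(I+A)^{-1}$. Hence
$$m\mathcal S_K(\gamma)=\mathbb E|(I+A)^{-1}\mathbf f|^2+\mathbb E\sum_l\sigma_l^2|S_l|^2,\qquad mD_2(\gamma)=\mathbb E\,\mathbf f^T(I+A^2)^{-1}\mathbf f .$$
Part (a) follows from $\sigma^2\le\sigma_l^2\le1$ and the following inequalities for $\nu\ge0$:
$$\frac1{(1+\nu)^2}\le\frac1{1+\nu^2}\le\frac2{(1+\nu)^2},\qquad \frac{\nu^2}{(1+\nu)^2}\le\min\{1,\nu^2\}\le\frac{4\nu^2}{(1+\nu)^2}.$$

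If $y_m$ is replaced by $f^-(x_m)$, the solution becomes $f^-$. By linearity, $f_{K,\gamma}(x_m)=(1-S_{mm})f^-(x_m)+S_{mm}y_m$. Exchangeability then gives
$$\mathcal S_K(\gamma)=\mathbb E\big[(1-S_{mm})^2(f^-(x_m)-f_\rho(x_m))^2\big]+\mathbb E\big[S_{mm}^2\sigma_m^2\big].$$
Thus $\mathbb E\|\pi f^--f_\rho\|_\rho^2\le4\mathcal S_K(\gamma)+4\,\mathbb P(S_{mm}>1/2)$, and this probability is at most $4\sigma^{-2}\mathcal S_K(\gamma)$. The last claim follows from $0\le S_{mm}\le\min\{1,A_{mm}\}$. □

## 5. Sample error

We must bound the noise term in (7) and pass from the sample to a new point. Both are first done on a fixed subspace. The next lemma extends such bounds to the whole hypothesis space. It combines random rounding, in the spirit of Maurey's empirical method (see [3]), with the change of measure used in PAC-Bayesian bounds [4].

**Lemma 5.** *Fix an $N\times N$ matrix $A$, a vector $b\in\mathbb R^N$, a number $0<\eta\le1$, and $1\le p\le q\le2$ with $q>1$. Let $F$ be a random continuous function on $\mathbb R^N$ with $F(0)=0$ and*
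$$\mathbb E\exp\Big(\sup_{v\in U}F(v)\Big)\le\exp(\dim U)\quad\text{for every subspace }U. \tag{13}$$
*Then there are a random variable $W\ge0$ with $\mathbb EW\le C_{q,\eta}(d_q(A)+1)$ and, for each $h\in\mathbb R^N$, a centered random vector $\zeta_h$ taking finitely many values, such that almost surely*
$$\mathbb E'F(Ah-b+\zeta_h)+\mathbb E'|\zeta_h|^2\le W+\eta\|h\|_p^p\quad\text{for all }h.$$
*Here $\mathbb E'$ averages over $\zeta_h$ only.*

**Proof.** Choose $u_0\in(0,1/2]$ such that $u(1+q'\log(1/u))\le\eta$ for $0<u\le u_0$. Take a subspace that is optimal for $d_q(A)$, and adjoin $b$ and all columns at distance greater than $u_0$. The resulting space $V$ and the distances $u_j=\operatorname{dist}(A_j,V)$ satisfy
$$\dim V\le1+u_0^{-q'}d_q(A),\qquad u_j\le u_0,\qquad \sum_j\alpha_j\le d_q(A),\quad\text{where }\alpha_j=u_j^{q'}\le\tfrac14 .$$
Discard the indices with $u_j=0$. For the others, write $A_j\in V+u_jw_j$ with $|w_j|=1$. For an integer vector $k=(k_j)$, define
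$$U_k=V+\mathbb R\sum_jk_jw_j,\qquad \Phi(k)=\sup_{U_k}F,\qquad P(k)=\prod_j\frac{1-\alpha_j}{1+\alpha_j}\,\alpha_j^{|k_j|}.$$
Then $P$ is a probability distribution. By (13) and Jensen's inequality, $W_0=\log\sum_kP(k)\exp\Phi(k)\ge0$ has expectation at most $\dim V+1$.

Given $h$, put $t_j=u_jh_j$. Round the $t_j$ independently to neighboring integers $k_j$ with $\mathbb E'k_j=t_j$, and let $Q$ be the law of $k$. Set $\zeta_h=\sum_j(k_j-t_j)w_j$, so that $Ah-b+\zeta_h\in U_k$. The variational inequality for relative entropy gives
$$\mathbb E'F(Ah-b+\zeta_h)+\mathbb E'|\zeta_h|^2\le W_0+\mathrm{KL}(Q\|P)+\sum_j\operatorname{Var}k_j .$$

We have $\mathbb E'|k_j|=|t_j|$ and $\operatorname{Var}k_j\le|t_j|$. When $|t_j|\le1$, the entropy of $k_j$ is at least $|t_j|\log(1/|t_j|)$. So coordinate $j$ contributes to the last two terms at most
$$3\alpha_j+|t_j|\Big(1+\log\frac{\min\{1,|t_j|\}}{\alpha_j}\Big).$$
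If $|h_j|\ge1$, the second summand is at most $\eta|h_j|\le\eta|h_j|^p$, by the choice of $u_0$. If $|h_j|<1$, put $z=|t_j|/\alpha_j$ and note that $\alpha_jz^q=|h_j|^q$. The second summand then equals
$$\alpha_jz(1+\log z)\le\alpha_j(\eta z^q+C_{q,\eta})\le\eta|h_j|^p+C_{q,\eta}\alpha_j .$$
We may therefore take $W=W_0+(3+C_{q,\eta})\sum_j\alpha_j$. □

**Proposition 1.** *Under the assumptions of Theorem 1(a),*
$$\mathbb E\big(|e|^2+\|\hat h\|_p^p\big)\le2mD_p(\gamma)+C_q(\mathcal N_q(\gamma)+1).$$

**Proof.** Fix the inputs and let $F(v)=\frac14\langle\xi,v\rangle-\frac1{16}|v|^2$. Then $\sup_UF=\frac14|P_U\xi|^2$, where $P_U$ is the orthogonal projection onto $U$. Let $g$ be an independent standard Gaussian vector. Hoeffding's lemma gives
$$\mathbb E_{\mathbf y}\exp\big(\tfrac14|P_U\xi|^2\big)=\mathbb E_g\mathbb E_{\mathbf y}\exp\big(\langle P_Ug,\xi\rangle/\sqrt2\big)\le\mathbb E_g\exp\big(\tfrac14|P_Ug|^2\big)=2^{\dim U/2},$$
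so (13) holds. For centered $\zeta$ we have $\mathbb E'F(v+\zeta)=F(v)-\frac1{16}\mathbb E'|\zeta|^2$. Lemma 5 with $b=\mathbf f$ and $\eta=1/16$ therefore yields
$$2\langle\xi,e\rangle\le\tfrac12|e|^2+\tfrac12\|\hat h\|_p^p+8W.$$
Insert this in (7). □

Covering numbers of truncated linear classes would cost a logarithm in the second step. For ordinary least squares this logarithm was removed in [14]. Here we need a bound that is uniform over a subspace and has an exponential moment. The proof uses exchangeability of leverage scores, as in [6], and a matrix potential in the spirit of [1]. Put $m_0=\lfloor m/2\rfloor\ge m/3$ and $c_0=1/1248$.

**Lemma 6.** *Let $I,J$ be uniformly random disjoint subsets of $\{1,\dots,2m\}$ with $|I|=m$ and $|J|=m_0$. Then (13) holds on $\mathbb R^{2m}$ for*
$$F(v)=c_0\Big(\sum_{i\in J}\min\{1,v_i^2\}-2\sum_{i\in I}v_i^2\Big).$$

**Proof.** Let $\dim U=k\ge1$. Permute the coordinates uniformly at random, and take $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,m+m_0\}$. The permuted elements of $U$ have the form $v_i=\langle u_i,\theta\rangle$ with $\theta\in\mathbb R^k$, where $u_1,\dots,u_{2m}$ are fixed vectors listed in random order. By monotone convergence it suffices to show that $\mathbb E\exp(c_0\Delta)\le\exp k$ for every $\delta>0$, where
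$$\Delta=\sup_\theta\Big\{\sum_{i\in J}\min\{1,\langle u_i,\theta\rangle^2\}-2\sum_{i\in I}\langle u_i,\theta\rangle^2-\delta|\theta|^2\Big\}.$$

*Step 1: the leverage left after $m_0$ points.* Put
$$\Sigma_t=\delta\,\mathrm{Id}+\sum_{i\le t}u_iu_i^T,\qquad \tau_t(u)=\frac{u^T\Sigma_t^{-1}u}{1+u^T\Sigma_t^{-1}u},\qquad \Lambda=\sum_{i>m_0}\tau_{m_0}(u_i).$$
By the Sherman–Morrison formula, $a_t:=\tau_{t-1}(u_t)=u_t^T\Sigma_t^{-1}u_t\in[0,1]$. In this step, sums over $t$ run over $m_0/2<t\le m_0$, so that $\sum_t1/t\le1$.

First reveal the permutation backwards. The positions after $t$ determine $\Sigma_t$ and all $a_{t'}$ with $t'>t$. Given these positions, $a_t$ has mean at most $k/t$. Since $\exp a\le1+2a$ on $[0,1]$, we get $\mathbb E\exp(\sum_ta_t)\le\exp(2k)$.

Next reveal it forwards. Given the positions before $t$, the mean of $a_t$ is
$$\bar a_t=\frac1{2m-t+1}\sum_{i\ge t}\tau_{t-1}(u_i)\ge\frac\Lambda{2m}.$$
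Thus $\sum_t\bar a_t\ge\Lambda/12$. Since $\exp(-a)\le1-a/2$ on $[0,1]$, we also have $\mathbb E\exp(\sum_t(\bar a_t/2-a_t))\le1$. The Cauchy–Schwarz inequality combines the two bounds:
$$\mathbb E\exp(\Lambda/48)\le\mathbb E\exp\Big(\frac14\sum_t\bar a_t\Big)\le\exp k. \tag{14}$$

*Step 2: a determinant potential.* Pair position $m_0+t$ with position $m+t$, for $1\le t\le m_0$. Condition on everything except the order within these pairs. The orders are independent fair coins, while $\Sigma_{m_0}$ and $\Lambda$ are fixed.

Replace by zero every $u_i$ with $i>m_0$ and $u_i^T\Sigma_{m_0}^{-1}u_i>1$. This affects at most $2\Lambda$ vectors, and afterwards $\sum_{i>m_0}u_i^T\Sigma_{m_0}^{-1}u_i\le2\Lambda$.

Start with $B_0=\Sigma_{m_0}$. At step $t$, write $u=u_{m_0+t}$ and $w=u_{m+t}$, and put $\ell=u^TB_{t-1}^{-1}u$ and $\ell'=w^TB_{t-1}^{-1}w$. Call the step good if $\max\{\ell,\ell'\}\le1/4$, and bad otherwise. This does not depend on the $t$th coin. Set
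$$B_t=\begin{cases}B_{t-1}+2uu^T-ww^T&\text{at a good step},\\ B_{t-1}+2uu^T&\text{at a bad step}.\end{cases}$$
Every $B_t$ is positive definite. At a good step,
$$\frac{\det B_{t-1}}{\det B_t}\le\frac1{(1+2\ell)(1-\ell')}\le\Big(1-\frac43\ell\Big)\Big(1+\frac43\ell'\Big)\le1+\frac43(\ell'-\ell),$$
and the right side averages to $1$ over the coin. At a bad step the ratio is at most $1$, and it is at most $2/3$ for at least one of the two orders. Its average is then at most $5/6$.

Let $N_b$ be the number of bad steps. We have shown that $(6/5)^{N_b}\det B_0/\det B_{m_0}$ has conditional mean at most $1$. Also
$$\log\frac{\det B_{m_0}}{\det B_0}\le2\sum_{t=1}^{m_0}u_{m_0+t}^TB_0^{-1}u_{m_0+t}\le4\Lambda .$$
Since $\log(6/5)>1/6$, the conditional mean of $\exp(N_b/6)$ is at most $\exp(4\Lambda)$.

Finally, $\theta^TB_{m_0}\theta\ge0$ bounds the sum of $\langle u_{m+t},\theta\rangle^2$ over good steps by $\delta|\theta|^2+2\sum_{i\in I}\langle u_i,\theta\rangle^2$. Each bad step and each replaced vector adds at most $1$ to the truncated sum. Hence $\Delta\le N_b+2\Lambda$. By Jensen's inequality and (14),
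$$\mathbb E\exp(c_0\Delta)\le\mathbb E\exp(26c_0\Lambda)=\mathbb E\exp(\Lambda/48)\le\exp k.\qquad\square$$

**Proposition 2.** *Let the assumptions of Theorem 1(a) hold, and let $0<\eta\le1$. With $\tilde A$ as in Lemma 2, put $v(h)=\tilde Ah-(f_\rho(x_i))_{i=1}^{2m}$. For any disjoint $I,J\subset\{1,\dots,2m\}$ with $|I|=m$ and $|J|=m_0$,*
$$\mathbb E\sup_{h\in\mathbb R^{2m}}\Big\{\sum_{i\in J}\min\{1,v_i(h)^2\}-4\sum_{i\in I}v_i(h)^2-\eta\|h\|_p^p\Big\}\le C_{q,\eta}(\mathcal N_q(\gamma)+1).$$

**Proof.** By exchangeability the left side does not depend on $(I,J)$. We may therefore choose these sets at random and condition on the inputs. Take $F$ from Lemma 6. For centered $\zeta$,
$$\min\{1,v_i^2\}\le2\min\{1,(v_i+\zeta_i)^2\}+2\zeta_i^2,\qquad \mathbb E'(v_i+\zeta_i)^2=v_i^2+\mathbb E'\zeta_i^2 .$$
It follows that
$$\sum_{i\in J}\min\{1,v_i^2\}-4\sum_{i\in I}v_i^2\le\frac2{c_0}\big(\mathbb E'F(v+\zeta)+\mathbb E'|\zeta|^2\big).$$
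Apply Lemma 5 to $\tilde A$ with $c_0\eta/2$ in place of $\eta$, and then use Lemma 2. □

## 6. Total error

**Proof of Theorem 1.** Use Proposition 2 with $I=\{1,\dots,m\}$, $\eta=1$ and $h=(\hat h,0)$. Then $v_i(h)=f_{p,\gamma}(x_i)-f_\rho(x_i)$, and the points indexed by $J$ are independent of the sample. Since $(\pi f-f_\rho)^2\le4\min\{1,(f-f_\rho)^2\}$,
$$\frac{m_0}4\,\mathbb E\|\pi f_{p,\gamma}-f_\rho\|_\rho^2\le4\,\mathbb E|e|^2+\mathbb E\|\hat h\|_p^p+C_q(\mathcal N_q(\gamma)+1).$$
Proposition 1 now gives (a).

For $p>1$, part (b) is contained in Lemma 3. For $p=1$ and $t\ge1$, we have $D_1(t\gamma)\le tD_1(\gamma)\le2t\sqrt{\mathcal S_1(\gamma)}$. Combine this with (11) and take $t=\mathcal S_1(\gamma)^{-1/6}$, or let $t\to\infty$ if $\mathcal S_1(\gamma)=0$. □

**Proof of Theorem 2(a) and (b).** Let $1\le p\le q\le2$ with $q>1$, and put $\psi=D_q(\gamma)+(\mathcal N_q(\gamma)+1)/m$. We claim that
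$$\mathcal R_p^*\le C_q\psi^{1/\omega}. \tag{15}$$
Lemma 3 gives $\mathcal R_p\le5$, so we may assume $\psi\le1$. For $t\le1$, Theorem 1(a) and Lemma 1 give
$$\mathcal R_p(t\gamma)\le C_q\big(t^p\psi^{p/q}+t^{-q'}\psi\big).$$
Take $t=\psi^{(1-1/\omega)/q'}$. Since $\omega=1/p+1/q'$, both terms equal $\psi^{1/\omega}$, which proves (15).

Part (a) follows from (15) and Theorem 1(b). Part (b) follows from (15) with $q=2$ and Lemma 4(a). □

**Proof of Theorem 3(a).** At sample size $n$, choose $\gamma'$ so that $n\gamma'=m\gamma/\sqrt\varepsilon$. Below, $D_q(\gamma')$ and $\mathcal N_q(\gamma')$ refer to this sample size.

We build the stepping stone from the $\ell^p$ algorithm itself. Run it on $T=\lfloor n/m\rfloor$ disjoint blocks of $m$ observations, and let $\bar f$ be the average of the outputs. Each output is independent of the points outside its block. By convexity and (4), the expected squared empirical distance from $\bar f$ to $f_\rho$ on all $n$ points is at most $\varepsilon$.

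The rescaled coefficient vector $\bar h$ of $\bar f$ has blocks $\hat h^{(t)}/(T\sqrt\varepsilon)$, and $\|\hat h^{(t)}\|_q\le\|\hat h^{(t)}\|_p\le m^{1/p}$ by (6). Since $T\ge m^{1/p-1/q}/(2\varepsilon)$,
$$\frac1n\|\bar h\|_q^q\le\Big(\frac{m^{1/p-1/q}}{T\sqrt\varepsilon}\Big)^q\le4\sqrt\varepsilon .$$
Hence $D_q(\gamma')\le5\sqrt\varepsilon$.

For the effective dimension, let $A'=(K(x_i,x_j)/(n\gamma'))_{i,j=1}^n$. Partition the indices into at most $2n/m$ sets $I$ of size at most $m$. Let $\varphi(\nu)=\nu/(1+\nu)$, which is concave. Jensen's inequality, applied in a basis that diagonalizes the blocks $A'_{II}$, gives $\operatorname{tr}\varphi(A')\le\sum_I\operatorname{tr}\varphi(A'_{II})$. Therefore
$$d_2(A')\le2\operatorname{tr}\varphi(A')\le2\sum_I\sqrt{m\,d_2(A'_{II})}.$$
By Lemma 2 and (11) with $t=\varepsilon^{-1/2}$, we have $\mathbb E\,d_2(A'_{II})\le8m\varepsilon/\sigma^2$. So
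$$\frac{\mathcal N_q(\gamma')}n\le\frac{\mathcal N_2(\gamma')}n\le\frac{12\sqrt\varepsilon}\sigma .$$
Since $1/n\le\varepsilon$, Theorem 1(a) gives the claim. For kernel ridge regression, apply these bounds with $q=2$ at sample size $n+1$ and use Lemma 4. □

**Proof of Corollary 2.** Splitting the Mercer expansion after $k$ terms gives $\mathcal N_2(\gamma)\le k+\gamma^{-1}\sum_{i>k}\mu_i$. Hence $\mathcal N_2(\gamma)=O(\gamma^{-s/2})$ for $\gamma\le1$.

Let $\mu=m^{-\alpha/(2r)}$ and $g=(L_K+\mu I)^{-1}f_\rho$, and form $A$ at the scale $\mu$. We show that $D_2(\mu)=O(\mu^{2r})$. As in Lemma 4,
$$D_2(\mu)\le\frac2m\mathbb E|(I+A)^{-1}\mathbf f|^2 .$$
For any function $v$ with sample values $\mathbf v$,
$$\frac1m|(I+A)^{-1}\mathbf v|^2\le\frac1m\mathbf v^T(I+A)^{-1}\mathbf v=\min_{u\in\mathcal H_K}\{\|u-v\|_{\mathbf x}^2+\mu\|u\|_K^2\}. \tag{16}$$

If $r\le1/2$, take $v=f_\rho$ and $u=L_Kg$. The expected value of the expression in braces is $\mu\langle f_\rho,g\rangle_\rho=O(\mu^{2r})$.

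If $r>1/2$, use the stepping stone $f_s=\frac1m\sum_ig(x_i)K_{x_i}$ from [15] and put $v=L_Kg-f_s$. Then $\mathbf f=\mu(I+A)(g(x_i))_i+\mathbf v$ almost surely, and $\mathbb E\|v\|_K^2\le\kappa^2\|g\|_\rho^2/m$. Taking $u=v$ in (16) gives
$$D_2(\mu)\le4\mu^2\|g\|_\rho^2\Big(1+\frac{\kappa^2}{m\mu}\Big)=O(\mu^{2r}),$$
since $\mu\ge1/m$ in this case.

Finally put $\gamma=\mu^{1+r(2/p-1)}$. Lemma 1 gives $D_p(\gamma)=O(\mu^{2r})$, and $\gamma^{-s/2}/m=\mu^{2r}=m^{-\alpha}$. Apply Theorem 1(a) with $q=2$. □

The next bound completes the justification of Remark 2.

**Proposition 3.** *Let $K$ be a Mercer kernel and assume (2). For $1\le p\le2$ and $0<\eta\le1$,*
$$\mathcal S_p(\gamma)^2\le C\big(\mathbb E\|f_{p,\gamma}-f_\rho\|_\rho^2+\eta\big)+C_\eta\Big(\frac{\kappa^2}{m\gamma}+\frac1m\Big).$$

**Proof.** We have $|\xi_i-f_\rho(x_i)|\le3$ and $3|t|\le t^2/2+5\min\{1,|t|\}$. Taking expectations in (9) therefore gives
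$$\mathcal S_p(\gamma)^2\le\frac{100}m\,\mathbb E\sum_{i=1}^m\min\{1,e_i^2\}.$$
Apply Proposition 2 with $q=2$, $h=(\hat h,0)$ and $I=\{m+1,\dots,2m\}$, and average over $J\subset\{1,\dots,m\}$. The claim follows from (6) and $\mathcal N_2(\gamma)\le\mathbb E\operatorname{tr}A\le\kappa^2/\gamma$. □

## 7. Sharpness of the exponents

In both examples $X$ is finite and $y\in\{-1,1\}$. We write $n_x$ for the number of observations at the point $x$.

**Proof of Theorem 2(c).** The example has a weak signal at one common point and pure noise at many rare points. Let $w=\varepsilon^{2p/(p+2)}\in[\varepsilon,1/4]$ and $N=\lceil wm\rceil\le2wm$. Take $X=\{0,1,\dots,N\}$ with $\rho_X(j)=1/m$ for $j\ge1$, so that $\rho_X(0)\ge1/2$. Let $K$ be diagonal, and set
$$K(0,0)=1,\quad f_\rho(0)=\sqrt w,\qquad K(j,j)=\tau:=8mw^{1/p-1/2},\quad f_\rho(j)=0\quad(j\ge1).$$
Then (3) holds with $\sigma^2=3/4$, and $w\tau/m=8\varepsilon$. Chebyshev's inequality gives $\mathbb P(n_0<m/4)\le4/m$. Write $a=m\gamma$, and let $\bar y_x$ be the mean label at a sampled point $x$.

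Kernel ridge regression takes the value $n_xK(x,x)\bar y_x/(n_xK(x,x)+a)$ at a sampled point, and zero elsewhere. Choose $a^2=m\tau$. Given the inputs, the mean squared error at $j\ge1$ is at most $n_j\tau/m$. At $0$ it is at most $16w\tau/m+4/m$ if $n_0\ge m/4$, and at most $4$ otherwise. Since $\mathbb En_j=1$ and $\mathbb En_j^2\le2$ for $j\ge1$, both errors of kernel ridge regression are at most $C\varepsilon$.

Problem (1) also separates over the points of $X$. At a sampled point, $v=f_{p,\gamma}(x)$ minimizes
$$(v-\bar y_x)^2+\Big(\frac a{n_xK(x,x)}\Big)^p|v|^p .$$
Let $N_1$ be the number of points $j\ge1$ with $n_j=1$. Let $G$ be the event that $n_0\ge m/4$ and $|\bar y_0|\le2\sqrt w$. Then $\mathbb P(G^c)\le4/m+4/(mw)\le1/4$.

*Case 1: $a\le\tau$.* At a point $j\ge1$ with $n_j=1$, comparison with $\bar y_j/2$ gives $(v-\bar y_j)^2\le3/4$. Hence $|v|\ge1/8$, and the projected error is at least $N_1/(64m)$.

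*Case 2: $a>\tau$.* On $G$, comparison with zero at the point $0$ gives $8^pw^{1-p/2}|v|^p\le4w$. Hence $|v|\le\sqrt w/2$, and the projected error is at least $w/8\ge N_1/(64m)$.

Since $\mathbb EN_1=N(1-1/m)^{m-1}\ge0.36N$ and $N_1\le N$,
$$\mathbb E\inf_\gamma\|\pi f_{p,\gamma}-f_\rho\|_\rho^2\ge\frac{\mathbb E(N_1\mathbf 1_G)}{64m}\ge\frac{0.11\,N}{64m}\ge\frac w{600}.\qquad\square$$

**Proof of Theorem 3(b).** Here the kernel section at one rare point is close to a multiple of $f_\rho$, and a smaller $p$ makes that section cheaper to use.

Fix $0<\delta\le1/10$ and let $m$ be large in terms of $\delta$. Put
$$L=\log(1/\delta),\qquad b=\sqrt{\delta m/L}\ge4,\qquad a=b(\delta m)^{1/p},\qquad \tau=\sqrt\delta\,a .$$
Let $X=\{0,1,\dots,m^4\}$, with $\rho_X(0)=L/m$ and equal masses at the other points. Let $\phi(0)=b$ and $\phi(x)=1$ for $x\ne0$. Define
$$K(x,x')=\phi(x)\phi(x')+\tau\mathbf 1\{x=x'\ne0\},\qquad f_\rho\equiv\tfrac12 .$$
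For a coefficient vector $c$, put $\beta=\sum_jc_j\phi(x_j)$. Then $f_c=\beta\phi$ at $0$ and at every unsampled point.

*Step 1: the $\ell^p$ algorithm succeeds with $m$ samples.* Take $m\gamma=a$. If $n_0\ge1$, the coefficient $1/(2b)$ on one observation at $0$ produces the function $\phi/2$, with penalty at most $\delta$. Moreover, $\|\phi-1\|_\rho^2\le\delta$ and $\mathbb P(n_0=0)\le\delta$. Hence $D_p(\gamma)\le3\delta$.

Taking $V$ to be the span of $(\phi(x_i))_i$ gives $\mathcal N_2(\gamma)\le1+2\delta m$. Theorem 1(a) now yields $\mathcal S_p(\gamma)\le C\delta$.

It remains to bound the unprojected error of $f=f_{p,\gamma}$. Outside an event of probability $O_\delta(m^{-2})$, the nonzero inputs are distinct and number at least $m/2$. At each of them, $\beta-\frac12=e_i-\sqrt\delta\,\hat h_i$. Averaging and using (6), we get
$$|\beta-\tfrac12|\le2\|f-f_\rho\|_{\mathbf x}+2\sqrt\delta .$$
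On the exceptional event, $|\beta|\le b\|\hat h\|_1/a\le\sqrt m/\delta$. So $\mathbb E(\beta-\frac12)^2\le C\delta$ for large $m$. Every point has mass at most $L/m$, and therefore
$$\mathbb E\|f-f_\rho\|_\rho^2\le L\,\mathcal S_p(\gamma)+\mathbb E\|\beta\phi-\tfrac12\|_\rho^2\le C\delta L .$$
Choosing $\delta$ small in terms of $\varepsilon$ gives (4).

*Step 2: the $\ell^q$ algorithm fails.* Put $c_\varepsilon=\delta^2/(50L)$ and let $n\le c_\varepsilon m^\omega\le m^{3/2}$. With probability at least $1/2$, the nonzero inputs are distinct and $n_0\le4Ln/m$. We work on this event. Since $\omega=1/p+1/q'$, we have $bn/\tau\le\sqrt\delta\,m^{1/q'}/(50L)$. Consequently
$$\frac n\tau\le\frac1{50},\qquad \frac{n_0}n\Big(\frac{bn}\tau\Big)^{q'}\le\frac4{50}. \tag{17}$$

Let $c$ be the $\ell^q$ solution for any parameter, and let $r_i=y_i-f_c(x_i)$. Let $I_0$ index the observations at $0$, and let $I_1$ index the others. Put $z=\sum_i\phi(x_i)r_i$. For some $\mu>0$, the first order conditions read
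$$\mu|c_j|^{q-1}\operatorname{sgn}c_j=\begin{cases}bz,&j\in I_0,\\ z+\tau r_j,&j\in I_1.\end{cases} \tag{18}$$
They imply $\sum_ir_if_c(x_i)=\mu\|c\|_q^q\ge0$, and hence $\sum_if_c(x_i)^2\le n$.

Suppose that $\beta\ge1/4$. For $j\in I_1$ we have $\tau c_j=f_c(x_j)-\beta$, so
$$\sum_{j\in I_1}|c_j|\le\frac{n(1+\beta)}\tau\le\frac{5\beta n}\tau . \tag{19}$$
For $i\in I_0$ we have $r_i=y_i-\beta b\le0$, so $z\le\sum_{j\in I_1}r_j$.

If $z>0$, sum (18) over $I_1$ and use concavity and (19). This gives
$$\tau z\le\mu\sum_{j\in I_1}|c_j|^{q-1}\le\mu n\Big(\frac{5\beta}\tau\Big)^{q-1}.$$
By (18), it follows that $c_i\le(bn/\tau)^{q'-1}\,5\beta/\tau$ for $i\in I_0$. If $z\le0$, this bound holds trivially. By (17) and (19),
$$\beta=b\sum_{i\in I_0}c_i+\sum_{j\in I_1}c_j\le5\beta\Big(\frac{n_0}n\Big(\frac{bn}\tau\Big)^{q'}+\frac n\tau\Big)\le\frac\beta2,$$
a contradiction. Thus $\beta<1/4$. The unsampled nonzero points have total mass at least $1/2$, so $\|\pi f_c-f_\rho\|_\rho^2\ge1/32$.

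For kernel ridge regression, $c_i=r_i/(n\gamma')$ and $\sum_ir_if_c(x_i)\ge0$. If $\beta\ge1/4$, then (19) holds again and $c_i\le0$ on $I_0$. This gives $\beta\le5\beta n/\tau\le\beta/10$, again a contradiction. □

**Proof of Corollary 1.** The inclusion follows from Theorem 2(a). For strictness, use Theorem 3(b) with $\varepsilon=\varepsilon_m$ tending to zero so slowly that the construction applies and $c_{\varepsilon_m}m^\omega\ge m$ for all large $m$. Projection does not increase the error, so (4) puts this task in $\mathcal L_p$. The lower bound at $n=m$ keeps it out of $\mathcal L_q$. The last assertion follows from Theorem 1 with $p=q=2$ and Lemma 4(a). □
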